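# THE COST OF SMOOTHNESS IN UNCONSTRAINED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how fast the method of multipliers, with a small fixed gradient step, can converge on a smooth Lagrangian whose unconstrained stationary points are the Kuhn-Tucker points of an inequality constrained problem. The Lagrangians considered are separable in the constraints and satisfy weak and strong duality. Convergence is local. It is measured uniformly over the perturbations of a problem that satisfies linear independence and the strong second order condition, but not necessarily strict complementarity. With one multiplier per constraint and $r\ge4$ continuous derivatives, the best possible iteration bound for accuracy $\varepsilon$ is $O(\varepsilon^{-3+1/\ell})$, where $\ell=\lfloor (r+2)/4\rfloor$. For infinitely differentiable Lagrangians the best exponent is 3. A second multiplier per constraint lowers it to 2, and no number of multipliers lowers it further. Each of these exponents is attained by an explicit Lagrangian.

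## 1. INTRODUCTION

Rockafellar's augmented Lagrangian [12] handles inequalities without sign restrictions on the multipliers, but it is differentiable only once. In 1973 Mangasarian [6] showed that unconstrained Lagrangians can be made as smooth as one wishes, and he proved local linear convergence of a method of multipliers for them [6, Theorem 4.5]. His proof uses strict complementarity. For Rockafellar's Lagrangian this hypothesis has since been removed: Fernández and Solodov [4] obtain linear convergence from second order sufficiency alone.

Our purpose is to find what can replace Mangasarian's theorem when strict complementarity is dropped, if the Lagrangian may be chosen freely. We ask for the least $e$ such that $O(\varepsilon^{-e})$ iterations give accuracy $\varepsilon$, uniformly for all problems near a given regular one and all starting multipliers near the optimal ones. The precise setting is in section 2. The answers are as follows.

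| Multipliers per constraint | Smoothness | Least exponent $e$ |
|---|---|---|
| one | $C^4$, $C^5$ | $2$ |
| one | $C^6,\dots,C^9$ | $5/2$ |
| one | $C^r$, $r\ge4$ | $3-1/\lfloor (r+2)/4\rfloor$ |
| one | $C^\infty$ | $3$ |
| two | $C^\infty$ | $2$ |
| any number | $C^\infty$ | at least $2$ |

By comparison, Mangasarian's Lagrangians built on $t$-th powers have exponent at least $t-2$, and the $C^\infty$ members of his class 5.4 have no finite exponent (remark 3.5).

The closest work known to us studies a given geometry or parametrization. Azizian, Iutzeler, Malick and Mertikopoulos [1] find the rate of a Bregman method at a boundary solution in terms of its regularizer. Ouyang [9] finds Kurdyka-Łojasiewicz exponents for squared variables, with and without strict complementarity. Levin, Kileel and Boumal [5] determine when a smooth parametrization creates spurious stationary points. Our lower bounds instead range over all Lagrangians of a given smoothness, including those without spurious stationary points, and our constructions match them.

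We borrow three ideas. The pairing of the half-branches of a real algebraic curve is classical [8,14]. Stein [13] represents a complementary pair by smooth functions of one free variable. Convexification by exponential rescaling of constraints is standard; see [10].

The problem treated is

$$\text{minimize } f(x,\theta)\quad\text{subject to}\quad g_i(x,\theta)\le0,\quad i=1,\dots,m, \tag{1.1}$$

where $x\in R^n$, $\theta$ is a finite dimensional parameter, and $f,g_i$ are $C^2$. We associate with it

$$L(x,y)=f(x,\theta)+\sum_{i=1}^m\lambda(g_i(x,\theta),y_i),\qquad y_i\in R^p, \tag{1.2}$$

and call $\lambda(\xi,\eta)$ the *kernel*. The format of [6] is $p=1$. Subscripts 1 and 2 denote differentiation in the first and second argument, $|\cdot|$ is the Euclidean norm, and $t_+=\max(t,0)$. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 gives the definitions, section 3 the lower bounds, and section 4 the Lagrangians that attain them. Proofs are collected in the appendix.

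## 2. EXACT LAGRANGIANS AND THE METHOD OF MULTIPLIERS

**2.1 Definition (Exact kernel).** A $C^2$ function $\lambda:R\times R^p\to R$ is *exact* if

(i) $\lambda(\xi,\eta)\le0$ whenever $\xi\le0$;

(ii) $\{(\xi,\lambda_1(\xi,\eta))\mid\lambda_2(\xi,\eta)=0\}=\{(\xi,\mu)\mid\xi\le0,\ \mu\ge0,\ \xi\mu=0\}$;

(iii) $\lambda_2(\xi,\eta)=0$ implies $\lambda(\xi,\eta)=0$.

Condition (i) is weak duality. Condition (ii) makes the stationary points of $L$ correspond to the Kuhn-Tucker points of 1.1, and (iii) gives $L=f$ there. All three follow from conditions (i), (ii), (v) and (viii) of [6].

**2.2 Method of multipliers.** Let $(\bar x,\bar y)$ be stationary for $L$ at $\theta=0$, with $\nabla_{11}L(\bar x,\bar y)$ positive definite. For $(y,\theta)$ near $(\bar y,0)$, let $x(y,\theta)$ be the unique minimizer of $L(\cdot,y)$ near $\bar x$. Given $\beta>0$ and $y^0$, set

$$x^j=x(y^j,\theta),\qquad y^{j+1}=y^j+\beta\nabla_2L(x^j,y^j).$$

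This is algorithm 4.4 of [6], without the step that resets the multipliers of clearly inactive constraints. That step is never triggered in the runs of section 3, so the lower bounds also apply to the original algorithm.

**2.3 Definition (Regular problem).** Problem 1.1 is *regular* at a Kuhn-Tucker pair $(\bar x,\bar u)$ for $\theta=0$ if the gradients of the active constraints are linearly independent and the Hessian of $f+\sum\bar u_ig_i$ is positive definite on $\{z\mid\nabla g_i(\bar x,0)z=0\text{ whenever }\bar u_i>0\}$.

By Robinson [11], for small $\theta$ there is then a unique Kuhn-Tucker pair $(x_\theta,u_\theta)$ near $(\bar x,\bar u)$, and it is continuous in $\theta$. We write $Y$ for the set of $y$ such that $(\bar x,y)$ is stationary for $L$ at $\theta=0$.

**2.4 Definition (Order).** A family $\{\lambda^\alpha\}_{\alpha>0}$ of exact kernels has *order* $e$ if, for every regular problem, some $\alpha$ has the following properties.

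(a) $\nabla_{11}L(\bar x,y)$ is positive definite at $\theta=0$ for all $y\in Y$.

(b) For each sufficiently small $\beta>0$ there is $C$ such that method 2.2 is well defined and

$$|x^j-x_\theta|\le Cj^{-1/e},\qquad j\ge1,$$

for all $\theta$ near $0$ and all $y^0$ near $Y$.

Property (a) is the conclusion of Theorem 2.5 of [6]. Property (b) says that $O(\varepsilon^{-e})$ iterations suffice for accuracy $\varepsilon$.

## 3. LOWER BOUNDS

Both lower bounds come from the problem

$$\text{minimize } \tfrac\kappa2(x-\theta)^2\quad\text{subject to}\quad x\le0,\qquad x,\theta\in R. \tag{3.1}$$

For $\theta>0$ its solution is $0$ and strict complementarity holds. The unconstrained minimizer violates the constraint by $\theta$. We bound the time needed to halve this violation.

If (i) holds and $\lambda(0,\bar\eta)=\lambda_1(0,\bar\eta)=0$, then $\lambda_{11}(0,\bar\eta)\le0$. The condition $\kappa>-\lambda_{11}(0,\bar\eta)$ used below is just the positive definiteness required in 2.2.

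**3.2 Theorem (One multiplier).** Let $p=1$, let $\lambda$ be exact and of class $C^r$ with $r\ge4$, and put $\ell=\lfloor(r+2)/4\rfloor$. There is a point $\bar\eta$, depending only on $\lambda$, such that $\lambda,\lambda_1,\lambda_2$ vanish at $(0,\bar\eta)$ and the following holds. For each $\kappa>-\lambda_{11}(0,\bar\eta)$ and each $\beta>0$ there is $c>0$ such that, for all small $\theta>0$, method 2.2 applied to 3.1 from $y^0=\bar\eta$ gives

$$x^j\ge\theta/2\qquad\text{for all } j\le c\,\theta^{-3+1/\ell}.$$

**3.3 Theorem (Any number of multipliers).** Let $p\ge1$, let $r\ge4$ be even, and let $\lambda\in C^r$ satisfy (i). Suppose that $\lambda(0,\bar\eta)=\lambda_1(0,\bar\eta)=0$ and $\kappa>-\lambda_{11}(0,\bar\eta)$. For each sufficiently small $\beta>0$ there is $c>0$ with the following property. For every small $\theta>0$ there is a start $y^0$, with $|y^0-\bar\eta|\le\theta^{2/r}$, from which method 2.2 applied to 3.1 gives

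$$x^j\ge\theta/2\qquad\text{for some } j\ge c\,\theta^{-2+4/r}.$$

**3.4 Remark.** Theorem 3.3 does not use (ii) or (iii). Its proof is topological. The optimal value $\kappa\theta_+^2/2$ has a jump in its second derivative. This forces certain superlevel sets of the Taylor polynomial of the dual function to have even Euler characteristic, whereas a fast method would contract them to a point. The theorem concerns the worst starting point and says nothing about typical ones.

**3.5 Remark (The Lagrangians of [6]).** Let $\lambda=\psi(\alpha\xi+\eta)_+-\psi(\eta)$, with the notation and assumptions (a)–(c) of [6, Theorem 5.3], so that $\psi'(\zeta)=o(\zeta)$. For small $\theta>0$ and $0\le y\le\theta$, the equation $\kappa(x-\theta)+\alpha\psi'(\alpha x+y)_+=0$ gives $\theta/2\le x\le\theta$. The step in $y$ then lies between $0$ and $\beta\psi'((1+\alpha)\theta)$. Starting from $y^0=0$, we therefore have $x^j\ge\theta/2$ for

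$$j\le\frac{\theta}{\beta\,\psi'((1+\alpha)\theta)}.$$

For $\psi=\zeta^t/(\alpha t)$ this is a constant times $\theta^{-(t-2)}$. If $\lambda\in C^\infty$, all right derivatives of $\psi$ vanish at $0$, and the bound exceeds every power of $1/\theta$.

## 4. GENERATION OF OPTIMAL LAGRANGIANS

Define

$$\Phi_\ell(\eta)=\eta^{2\ell+1}\quad(\ell=1,2,\dots),\qquad\Phi_\infty(\eta)=\int_0^\eta e^{-1/t^2}\,dt.$$

For one multiplier take $\Phi=\Phi_\ell$, $1\le\ell\le\infty$, and put

$$F(\xi,\eta)=\xi\Phi(\eta)-\tfrac12\xi^2+(\xi-\tanh\xi)\tanh\eta,\qquad \lambda(\xi,\eta)=F(\xi,\eta)-\max_{z\le0}F(z,\eta). \tag{4.1}$$

For two multipliers write $\eta=(a,b)$, let $\phi=(\Phi_\infty)_+$, and put

$$\lambda(\xi,\eta)=\xi\,\phi(b^2+a)-\tfrac12(2+\tanh b)\big(\xi+\phi(b^2-a)\big)^2. \tag{4.2}$$

At $\eta=0$, a violation $\xi$ moves the multiplier of 4.1 at a speed proportional to $\xi^3$. In 4.2 it moves $b$ at a speed proportional to $\xi^2$, and this carries $\eta$ out of the region where $\phi$ is flat. In both cases the convexifying parameter enters through

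$$\lambda^\alpha(\xi,\eta)=\frac1\alpha\,\lambda\Big(\frac{e^{\alpha\xi}-1}{\alpha},\eta\Big). \tag{4.3}$$

**4.4 Theorem (Exactness and smoothness).** The kernels 4.1 and 4.2, and the kernels 4.3 derived from them, are exact. Kernel 4.1 is $C^{4\ell+1}$, and is $C^\infty$ for $\ell=\infty$. Kernel 4.2 is $C^\infty$.

**4.5 Theorem (Local convergence without strict complementarity).** Let problem 1.1 be regular. For all sufficiently large $\alpha$, the kernel 4.3 satisfies 2.4(a) and (b) with

- $e=3-1/\ell$ if it is derived from 4.1, where $1/\infty=0$;
- $e=2$ if it is derived from 4.2.

**4.6 Corollary (Optimal orders).** Among families of exact kernels with $p=1$, the least order is $3-1/\lfloor(r+2)/4\rfloor$ in the class $C^r$, $r\ge4$, and is $3$ in the class $C^\infty$. Among families of exact $C^\infty$ kernels with arbitrary $p$, the least order is $2$, and it is attained with $p=2$.

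**4.7 Remark.** Unlike the kernels of [6], the new kernels are not convex in $\xi$, and theorem 4.5 is local even for convex problems. The variable $y_i$ of an inactive constraint does not vanish; it records the slack. For $p=2$ and finite even $r\ge4$, our results place the least order between $2-4/r$ and $2$, and we have not determined it.

## APPENDIX

### Proof of Theorem 3.2

*Choice of $\bar\eta$.* By (ii), $\lambda_2$ does not vanish for $\xi>0$. Replacing $\eta$ by $-\eta$ if necessary, assume that it is positive there. Put

$$\lambda_0(\eta)=\lambda(0,\eta),\qquad\mu(\eta)=\lambda_1(0,\eta),\qquad\nu(\eta)=\tfrac12\lambda_{11}(0,\eta).$$

Then $\lambda_0$ is nondecreasing and nonpositive. By (i)–(iii), the set $\{\lambda_0'=0\}$ equals $\{\lambda_0=0\}$ and is nonempty, so it is a closed interval unbounded above. On this interval $\mu'\ge0$, because $\lambda_2>0$ for $\xi>0$. By (ii), $\mu$ maps the interval onto $[0,\infty)$.

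Let $\bar\eta$ be the largest zero of $\mu$ in the interval, and translate it to $0$. For $\eta>0$ we have $\lambda_0=0$ and $\mu>0$. Hence $\lambda_0=o(|\eta|^r)$ and $\lambda_0'=o(|\eta|^{r-1})$. Near the origin,

$$\lambda=\lambda_0+\xi\mu+\xi^2\nu+O(|\xi|^3),\qquad\lambda_2=\lambda_0'+\xi\mu'+\xi^2\nu'+O(|\xi|^3). \tag{A.1}$$

*Orders of vanishing.* We claim that

$$\mu'(\eta)=O(|\eta|^{2\ell}),\qquad\nu'(\eta)=O(|\eta|^\ell). \tag{A.2}$$

From $r\ge\max(4,4\ell-2)$ we get $r\ge2\ell+2$, $r\ge\ell+3$ and $r\ge3\ell$. In particular the Taylor expansions used below exist.

Suppose that A.2 fails. Let $k$ and $k'$ be the orders of vanishing of $\mu$ and $\nu-\nu(0)$ at $0$. Then $q=\min(k/2,k')\le\ell$.

If $q$ is not an integer, then $k=2q$ is odd and $2k\le4\ell-2\le r$. So $\mu(\eta)<0$ for small $\eta<0$. By A.1, $\lambda\ge\lambda_0+\xi\mu-C\xi^2$. At $\xi=\mu/(2C)<0$ this gives $\lambda\ge\lambda_0+\mu^2/(4C)>0$, contrary to (i).

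Thus $q$ is an integer. Let $A$ be the coefficient of $\eta^{2q}$ in $\mu$ and $B$ that of $\eta^q$ in $\nu$, so that $(A,B)\ne0$. Since $3q\le r$, A.1 gives for fixed $z,t$

$$\lim_{\rho\downarrow0}\rho^{1-3q}\lambda_2(\rho^qz,\rho t)=qzt^{q-1}(2At^q+Bz). \tag{A.3}$$

This is nonnegative for all $z>0$ and all real $t$. Dividing by $z$ and letting $z\downarrow0$ shows that $A=0$, and then $B>0$. Two cases remain.

If $\nu(0)=0$, then $\rho^{-3q}\lambda(-\rho^q,\rho t)\to Bt^q-\lambda_{111}(0,0)/6$. This is positive for large $t$, contrary to (i).

If $\nu(0)<0$, then $\lambda_1(\xi,\eta)>\mu(\eta)\ge0$ on a small rectangle $-\epsilon<\xi<0$, $0\le\eta<\epsilon$. By (ii), $\lambda_2$ has no zero on this rectangle. By A.3 it is positive at $(-\rho^q,\rho)$. However, $\mu'(\eta)>0$ for some $\eta\in(0,\epsilon)$, and for this $\eta$ A.1 gives $\lambda_2<0$ as $\xi\uparrow0$. This contradiction proves A.2.

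*The iteration.* Let $0\le y\le\theta^{1/\ell}$. Then $\mu(y)=O(\theta^2)$, and $x=x(y,\theta)$ satisfies

$$\kappa(x-\theta)+\mu(y)+(2\nu(0)+o(1))x=0.$$

Since $0<\kappa+2\nu(0)\le\kappa$, we have $\theta/2\le x\le C\theta$ for small $\theta$. As $\lambda_0'(y)=0$, A.1 and A.2 give $0<\lambda_2(x,y)\le C\theta^3$. The iterates therefore remain in $[0,\theta^{1/\ell}]$ for all $j\le\theta^{1/\ell}/(C\beta\theta^3)$. ∎

### Proof of Theorem 3.3

We use the following standard facts.

- **(F1)** A nonempty semialgebraic set has the same dimension as its Zariski closure, and its frontier has smaller dimension. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. A polynomial has finitely many critical values [2].
- **(F2)** A point in the closure of a semialgebraic set is the initial point of an analytic arc that lies in the set for small $t>0$ [2].
- **(F3)** Near a nonisolated point, a real algebraic curve is a finite union of branches meeting only at that point. Each branch is the injective analytic image of an open interval [8, Lemma 3.3].
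- **(F4)** If $h$ is smooth and $\{a\le h\le b\}$ is compact and free of critical points, then $\{h\ge b\}$ is a deformation retract of $\{h\ge a\}$. A compact regular superlevel set of a Morse function has Euler characteristic congruent mod 2 to the number of critical points in it [7, §3].

*Preliminaries.* Dividing $L$ by $\kappa$ and translating, take $\kappa=1$ and $\bar\eta=0$. Let $D(y,\theta)=L(x(y,\theta),y)$. Then

$$\nabla_yD=\lambda_2(x(y,\theta),y),\qquad D_\theta=\theta-x(y,\theta).$$

Since $x(y,\theta)$ is $C^{r-1}$, $D$ is $C^r$. Comparing with the point $x=\min(\theta,0)$ and using (i) gives

$$D(y,\theta)\le\tfrac12\theta_+^2,\qquad D(0,0)=0. \tag{A.4}$$

Let $\Lambda\ge1$ bound the norm of the Hessian of $D$ near the origin, and let $\beta\le1/\Lambda$.

Let $P$ be the Taylor polynomial of $D$ of degree $r$, plus a term $\theta^r a\cdot y$ with $a\in R^p$. Put $Q_K=P-K|y|^r$, which is a polynomial because $r$ is even. By Sard's theorem, for each $K$ and $\theta\ne0$, almost every $a$ makes $Q_K(\cdot,\theta)$ a Morse function. By Fubini's theorem we may fix $a$ so that the exceptional pairs $(K,\theta)$ form a null set. This set is semialgebraic. By (F1), for each large $K$ only finitely many $\theta$ are exceptional.

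Choose a closed ball $B$ about $0$ on which $|D-P|\le|y|^r+\theta^r$ for small $|\theta|$. Then

$$Q_K(y,\theta)\le\tfrac12\theta_+^2+\theta^r-(K-1)|y|^r\qquad\text{on } B. \tag{A.5}$$

Moreover, uniformly on $|y|^r\le\theta^2$, as $\theta\to0$,

$$D-P=o(\theta^2),\qquad D_\theta-P_\theta=o(\theta),\qquad|y|\,|\nabla_y(D-P)|=o(\theta^2). \tag{A.6}$$

For $\theta>0$, $K\ge2$ and $c>0$ define

$$S(K,c)=\{y\in B\mid Q_K(y,\theta)\ge c\theta^2\}.$$

By A.5, for small $\theta$ this compact set lies in $\{(K-1)|y|^r\le\theta^2\}$, and hence in the interior of $B$.

*Step 1. There are $0<c_0<c_1<1/5$ and $K_0\ge2$ such that, for any fixed $K_1\ge K_0$ and $c\in(c_0,c_1]$, the set $S(K_1,c)$ is a deformation retract of $S(K_0,c_0)$ for all small $\theta$.*

Let $\Sigma$ be the set of $(K,c,\theta)$ such that $\theta>0$ and $c\theta^2$ is a critical value of $Q_K(\cdot,\theta)$. It is semialgebraic of dimension at most 2. By (F1), the pairs $(K,c)$ with $(K,c,0)\in\overline\Sigma$ lie in the zero set of a nonzero polynomial. Choose $[c_0,c_1]\subset(0,1/5)$ on which the leading coefficient of this polynomial in $K$ has no zero. For large $K_0$ the polynomial has no zero on $[K_0,\infty)\times[c_0,c_1]$. We take $K_0$ so large that it also has only finitely many exceptional $\theta$.

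By compactness, $\Sigma$ misses $[K_0,K_1]\times[c_0,c_1]\times\{\theta\}$ for small $\theta$. Consequently

$$h(y)=\frac{Q_{K_0}(y,\theta)-c_0\theta^2}{(K_1-K_0)|y|^r+(c-c_0)\theta^2}$$

has no critical point with $0\le h\le1$. Its superlevel sets in $B$ at levels $0$ and $1$ are $S(K_0,c_0)$ and $S(K_1,c)$, so (F4) applies.

*Step 2. For small $\theta>0$, the set $S(K_0,c_0)$ has even Euler characteristic.*

Write $Q=Q_{K_0}$. The set of $(y,\theta)$ with $\theta$ nonzero, nonexceptional and $\nabla_yQ=0$ is semialgebraic with finite fibers over $\theta$. Its Zariski closure has dimension at most 1 and consists of zeros of $\nabla_yQ$. Consider the branches $(y(t),\theta(t))$ of this closure through the origin, if any, discarding those on which $\theta\equiv0$.

Along each branch, $Q/\theta^2$ is a meromorphic function of $t$, and by A.5 it is bounded above. It therefore has the same limit in $[-\infty,\infty)$ as $t\to0$ from either side. Choose $c\in(c_0,c_1)$ different from all these limits.

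For small $\tau>0$, count the pairs $(y,\theta)$ with

$$y\in B,\qquad|\theta|=\tau,\qquad\nabla_yQ=0,\qquad Q\ge c\tau^2.$$

By A.5 they are close to the origin, so they lie on the branches. Each half of a branch meets $|\theta|=\tau$ exactly once, and the two halves are either both counted or both omitted. So the count is even. By A.5, no pair with $\theta=-\tau$ is counted. Thus at $\theta=\tau$ the set $S(K_0,c)$ contains an even number of critical points. The assertion follows from (F4) and step 1.

*Step 3. There is $\sigma>0$ such that, for small $\theta>0$,*

$$|y|^r\le\theta^2,\quad|y|\,|\nabla_yD|\le\sigma\theta^2,\quad D_\theta\ge\theta/2\quad\Longrightarrow\quad D\ge\theta^2/5. \tag{A.7}$$

Otherwise, by A.6, the origin lies in the closure of the semialgebraic set of $(y,\theta,\sigma)$ with

$$\theta>0,\qquad|y|\,|\nabla_yP|\le\sigma\theta^2,\qquad P_\theta\ge0.48\,\theta,\qquad P\le0.22\,\theta^2.$$

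Take an arc as in (F2). Analyticity gives $t|y'(t)|\le C|y(t)|$ and $\theta(t)\le Ct\theta'(t)$. Hence $|\nabla_yP\cdot y'|\le C\sigma(t)\theta\theta'$, and $dP/dt\ge(0.48-o(1))\theta\theta'$. Integration gives $P\ge(0.24-o(1))\theta^2$, a contradiction.

*Step 4. A contractible set of starting points.*

Put $M=5+\Lambda$. For $K_1\ge K_0$, to be chosen later, let

$$W=\{y\in B\mid Q_{K_1}(y,0)\ge-M\theta^2\}.$$

The polynomial $Q_{K_1}(\cdot,0)$ vanishes at $0$ and is at most $-|y|^r$ on $B$. For small $\theta$ it has no critical value in $[-M\theta^2,0)$. By (F4), $W$ can be deformed within itself into an arbitrarily small ball about $0$. Since $W$ contains such a ball, it is contractible.

On $S(K_1,c_1)$ we have $D(y,\theta)\ge c_1\theta^2-\theta^r\ge0$. The Hessian bound and A.4 give

$$D(y,0)\ge2D(y,\theta)-D(y,2\theta)-\Lambda\theta^2\ge-(2+\Lambda)\theta^2.$$

Also $(K_1+1)|y|^r\le3\theta^2$ there. Hence $S(K_1,c_1)\subset W$.

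On $W$ we have $(K_1-1)|y|^r\le M\theta^2$ and $D(y,0)\ge-M\theta^2$. Therefore

$$D(y,\theta)\ge2D(y,0)-D(y,-\theta)-\Lambda\theta^2\ge\tfrac12\theta^2-3M\theta^2. \tag{A.8}$$

*Step 5. The iteration.*

The method is the continuous map $T(y)=y+\beta\nabla_yD(y,\theta)$. On the segment from $y$ to $T(y)$, $D$ is at least $D(y,\theta)$, and a full step gains at least $\frac\beta2|\nabla_yD|^2$. For $y^0\in W$, as long as the iterates stay in $B$, A.4 and A.8 give

$$\sum_{i<j}|\nabla_yD(y^i,\theta)|^2\le\frac{6M\theta^2}{\beta},\qquad|y^j|\le\Big(\frac{2M}{K_1}\Big)^{1/r}\theta^{2/r}+\theta\sqrt{6M\beta j}. \tag{A.9}$$

Put

$$j_0=\lceil K_1^{-2/r}\theta^{-2+4/r}\rceil,\qquad j_1=\lfloor\epsilon\,\theta^{-2+4/r}\rfloor.$$

Fix $\epsilon>0$ small and then take $K_1$ large. Since $|T(y)|\le2|y|+\theta$, induction with A.9 shows that the polygon $y^0,\dots,y^{j_1}$ lies in

$$U=\{y\mid K_0|y|^r\le\tfrac12(c_1-c_0)\theta^2\}.$$

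By A.6, for small $\theta$,

$$y\in U,\quad D(y,\theta)\ge c_1\theta^2-\theta^r\quad\Longrightarrow\quad y\in S(K_0,c_0). \tag{A.10}$$

For $j_0\le j\le j_1$, A.9 gives $|y^j|\le C\theta\sqrt j$, with $C$ independent of $K_1$. Since $\sum_{j_0\le j<j_1}1/j\ge\log(j_1/j_0)$, it also gives an index $j\in[j_0,j_1)$ with

$$j\,|\nabla_yD(y^j,\theta)|^2\le\frac{6M\theta^2}{\beta\log(j_1/j_0)}.$$

As $\theta\to0$, $j_1/j_0\to\epsilon K_1^{2/r}$. We now fix $K_1$ so large that $|y^j|\,|\nabla_yD(y^j,\theta)|\le\sigma\theta^2$ at this index for all small $\theta$.

Suppose that $x^j<\theta/2$ for all $y^0\in W$ and all $j\in[j_0,j_1]$. Then $D_\theta>\theta/2$ at the index just found, so A.7 and monotonicity give $D(y^{j_1},\theta)\ge\theta^2/5$. By A.10, $T^{j_1}$ maps $W$ into $S(K_0,c_0)$, which is therefore nonempty.

For $y^0\in S(K_1,c_1)$ the whole polygon lies in $S(K_0,c_0)$, again by A.10. So the inclusion $S(K_1,c_1)\subset S(K_0,c_0)$ is homotopic to $T^{j_1}$, which factors through the contractible set $W$. By step 1 this inclusion is a homotopy equivalence. Hence $S(K_0,c_0)$ is contractible and has Euler characteristic 1, contrary to step 2.

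Thus $x^j\ge\theta/2$ for some $y^0\in W\subset U$ and some $j\ge j_0$. ∎

### Proof of Theorem 4.4

For each kernel we introduce continuous functions $u(\eta)\ge0$ and $s(\eta)\ge0$, which estimate the multiplier and the slack, and we put $w=\xi+s(\eta)$. In both cases we shall have

$$-3\le\lambda_{11}<0,\qquad u\xi-\tfrac32w^2\le\lambda\le u\xi-\tfrac1{10}w^2,\qquad|\lambda_1-u|\le3|w|. \tag{A.11}$$

This implies (i).

*Kernel 4.1.* We have

$$F_{11}=-1+2\tanh\xi\,\operatorname{sech}^2\xi\,\tanh\eta\in[-1.8,-0.2],\qquad F_{12}=\Phi'(\eta)+\tanh^2\xi\,\operatorname{sech}^2\eta.$$

Also $F(0,\eta)=0$ and $F_1(0,\eta)=\Phi(\eta)$. So $F(\cdot,\eta)$ has a unique maximizer $\zeta(\eta)$ on $R$. It is $C^\infty$, has the sign of $\eta$, and satisfies $|\Phi|/2\le|\zeta|\le5|\Phi|$.

The function $F(\zeta(\eta),\eta)$ is $C^\infty$ and $O(\Phi^2)$. Its derivatives at $0$ therefore vanish through order $4\ell+1$, and all of them vanish if $\ell=\infty$. The maximum in 4.1 equals this function for $\eta<0$ and equals $0$ for $\eta\ge0$. This proves the smoothness assertion.

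Put $u=\Phi_+$ and $s=(-\zeta)_+$, so that $us=0$. At $\xi=-s$ we have $\lambda=0$ and $\lambda_1=u$, and Taylor's formula gives A.11. Moreover,

$$\lambda_2(\xi,\eta)=F_2(\xi,\eta)-F_2(-s,\eta)=\int_{-s}^{\xi}F_{12}(z,\eta)\,dz.$$

Thus $\lambda_2$ has the sign of $w$, and on bounded sets

$$c|w|\,(\Phi'(\eta)+w^2)\le|\lambda_2|\le C|w|. \tag{A.12}$$

As $\eta$ runs over $R$, the pair $(-s,u)$ runs over the right side of (ii). This proves (ii) and (iii).

We record one further estimate. On bounded sets $0\le\zeta'\le5(\Phi'+\zeta^2)\le C\Phi'$, because $|\Phi|\le|\eta|\Phi'$. Hence

$$|u(\eta)-u(\tilde\eta)|+|s(\eta)-s(\tilde\eta)|\le C|\Phi(\eta)-\Phi(\tilde\eta)|. \tag{A.13}$$

*Kernel 4.2.* The function $\phi$ is convex and $C^\infty$, and $\phi(t)\le t_+\phi'(t)$. Put

$$u=\phi(b^2+a),\qquad s=\phi(b^2-a),\qquad E=2+\tanh b.$$

Then A.11 is immediate. With $A=\phi'(b^2+a)\,\xi$ and $B=E\phi'(b^2-a)\,w$, we have

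$$\lambda_a=A+B,\qquad\lambda_b=2b(A-B)-\tfrac12E'w^2.$$

We show that, on bounded sets,

$$w^2+u|\xi|\le C|\lambda_2|. \tag{A.14}$$

If $AB\ge0$, then $|A|+|B|=|\lambda_a|$. So $u|\xi|\le C|\lambda_a|$ and $\frac12E'w^2\le|\lambda_b|+2|b||\lambda_a|$, which give A.14.

If $AB<0$, both values of $\phi'$ are positive, so $|a|<b^2$. Also $\xi<0<w$, so $w<s\le2b^2\phi'(b^2-a)$. Since $|b|E'\le1\le E$, we obtain $\frac12E'w^2\le|b||B|$, and hence $|\lambda_b|\ge|b|(|A|+|B|)$. Finally $u|\xi|\le2b^2|A|$ and $w^2\le2b^2|B|$. This again gives A.14.

By A.14, $\lambda_2=0$ implies $w=0$ and $u\xi=0$, and hence $\xi\le0$, $\lambda_1=u$ and $\lambda=0$. Conversely, with $b=0$ the pair $(-s,u)$ runs over the right side of (ii). At $\xi=-s$ we then have $\lambda=0$, so $\lambda_2=0$ by (i). This proves (ii) and (iii).

*Kernel 4.3.* The map $\xi\mapsto(e^{\alpha\xi}-1)/\alpha$ is smooth, preserves sign and has positive derivative. It therefore preserves (i)–(iii). ∎

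### Proof of Theorem 4.5

*(a) Reduction and basic estimates.* The function $\alpha L$ is the Lagrangian 1.2, with the unscaled kernel, of the equivalent problem with data $\alpha f$ and $(e^{\alpha g_i}-1)/\alpha$. The Hessian at $\bar x$ of the ordinary Lagrangian of that problem is

$$\alpha\Big[\nabla^2f+\sum\bar u_i\nabla^2g_i+\alpha\sum\bar u_i\nabla g_i^{\top}\nabla g_i\Big].$$

By Debreu's theorem [3], a matrix positive definite on the null space of $N$ becomes positive definite after adding a large multiple of $N^\top N$. So the bracket is at least $cI$ for all large $\alpha$. The gradients of the new constraints at $\bar x$ are bounded independently of $\alpha$.

Fix a large $\alpha$, rename the new data $f,g$, and rescale $\beta$. We may then use the unscaled kernel and assume that

$$H-3G^{\top}G\ \text{ is positive definite}, \tag{A.15}$$

where $H$ is the Hessian of $f+\sum\bar u_ig_i$ and $G$ is the Jacobian of $g$, both at $(\bar x,0)$.

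By linear independence, $Y=\{y\mid u(y_i)=\bar u_i,\ s(y_i)=-g_i(\bar x,0)\text{ for all }i\}$. This set is compact, and for kernel 4.1 it is a single point. A.11 and A.15 give 2.4(a).

Restrict $x$ to a small ball about $\bar x$, and let $\operatorname{dist}(y,Y)\le2\rho$, with $\rho$ and $|\theta|$ small. Then $L(\cdot,y)$ and $f+u_\theta\cdot g$ are uniformly strongly convex on the ball, and their minimizers $x=x(y,\theta)$ and $x_\theta$ are interior. Write

$$\xi=g(x,\theta),\qquad s_\theta=-g(x_\theta,\theta),\qquad\Delta(y)=f(x_\theta,\theta)-L(x,y),$$

and let $u,s,w$ be the vectors with components $u(y_i)$, $s(y_i)$, $\xi_i+s(y_i)$. The gradient of $-\Delta$ has components $\lambda_2(\xi_i,y_i)$, and its Hessian is bounded. All constants below are uniform in $y$ and $\theta$.

Strong convexity gives $L(x,y)\le L(x_\theta,y)-c|x-x_\theta|^2$. With A.11 this yields

$$\Delta\ge c|x-x_\theta|^2+\tfrac1{10}|s-s_\theta|^2+u\cdot s_\theta.$$

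Thus $|w|\le C\sqrt\Delta$, and $u_i\le C\Delta$ for the constraints inactive at $(\bar x,0)$. Subtract the stationarity equations at $x$ and $x_\theta$, and use $|\lambda_1-u|\le3|w|$ and linear independence. This bounds the remaining components of $u-u_\theta$, and we obtain

$$|x-x_\theta|+|s-s_\theta|+|u-u_\theta|+|w|\le C\sqrt\Delta. \tag{A.16}$$

In the other direction, $f(x_\theta,\theta)\le f(x,\theta)+u_\theta\cdot\xi$ and A.11 give

$$\Delta\le(u_\theta-u)\cdot\xi+\tfrac32|w|^2. \tag{A.17}$$

For small $\beta$, a step from within distance $\rho$ of $Y$ has length at most $\rho$. Writing $\Delta_j=\Delta(y^j)$, it satisfies

$$\Delta_j-\Delta_{j+1}\ge\frac1{2\beta}|y^{j+1}-y^j|^2. \tag{A.18}$$

At $\theta=0$, $\Delta$ vanishes exactly on $Y$, by A.16. So for small $\theta$ its values near $Y$ are below all its values on the shell $\rho\le\operatorname{dist}(y,Y)\le2\rho$. Iterates that start near $Y$ therefore never enter this shell, and the method is well defined. By A.16 it remains to prove that $\Delta_j\le Cj^{-2/e}$.

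*(b) Kernel 4.2.* If $\xi_i>0$, then $\xi_i\le w_i$, and the $i$-th term of $(u_\theta-u)\cdot\xi$ is at most $C\sqrt\Delta\,|w_i|$. If $\xi_i\le0$, that term is at most $u_i|\xi_i|$. Hence A.17 and A.14 give

$$\Delta\le C\Big(|w|^2+\sum u_i|\xi_i|\Big)\le C|\nabla\Delta|.$$

By A.18, $\Delta_{j+1}\le\Delta_j-c\Delta_j^2$. Therefore $\Delta_j\le C/j$.

*(c) Kernel 4.1.* Here $u\cdot s=0$, so $(u_\theta-u)\cdot\xi\le(u_\theta-u)\cdot w$. Then A.16 and A.17 give

$$\Delta\le C|w|^2. \tag{A.19}$$

We need two more estimates.

*Runs of one sign.* Suppose that $w_i^t$ has constant sign and $|w_i^t|\ge\tau$ for $j\le t<j'$, where $0<\tau\le1$. Then

$$j'-j\le C\tau^{-e},\qquad\Delta_j-\Delta_{j'}\ge c\tau\,|\Phi(y_i^{j'})-\Phi(y_i^j)|. \tag{A.20}$$

Indeed, by A.12, $y_i^t$ moves monotonically in a bounded interval, by steps $h_t$ with

$$|h_t|\ge c\beta\tau\,(\Phi'(y_i^t)+\tau^2).$$

For $\ell=\infty$ this gives the first inequality at once. For finite $\ell$ put $\varrho=\tau^{1/\ell}$. At most $1+C\varrho\tau^{-3}$ iterates satisfy $|y_i^t|\le\varrho$. At most $2+C2^{k(1-2\ell)}\varrho\tau^{-3}$ satisfy $2^k\varrho<|y_i^t|\le2^{k+1}\varrho$. Summing over the $O(1+\log(1/\tau))$ relevant values of $k$ gives the first inequality. The second follows from A.18 and

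$$|\Phi(y_i^{t+1})-\Phi(y_i^t)|\le\Phi'(y_i^t)|h_t|+Ch_t^2\le Ch_t^2/(\beta\tau).$$

*Comparison of two points.* Take two points $y,\tilde y$ at which $\Delta\le\delta^2$, and let $d$ denote the difference of a quantity between them. By A.16, the differences $dx,d\xi,du,ds,dw$ are $O(\delta)$. We claim that for every nonempty $S\subset\{1,\dots,m\}$,

$$|dw|^2\le C_1\delta\Big(\max_{i\in S}|d\Phi(y_i)|+\max_{i\notin S}|dw_i|+\omega\delta\Big). \tag{A.21}$$

Here an empty maximum is zero, $C_1$ does not depend on $\beta$, and $\omega$ can be made arbitrarily small by reducing $\rho$ and $|\theta|$, without increasing $C_1$.

Let $Y=\{\bar y\}$ and $\gamma_i=-\lambda_{11}(g_i(\bar x,0),\bar y_i)\in(0,2)$. By continuity of second derivatives, $\mu_i=\lambda_1(\xi_i,y_i)$ satisfies $\mu_i=u_i-\gamma_iw_i+O(\omega\delta)$. Likewise the stationarity equations give

$$H\,dx+G^{\top}d\mu=O(\omega\delta),\qquad d\xi=G\,dx+O(\omega\delta).$$

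Multiplying the first relation by $dx$ and using A.15, we get

$$3|d\xi|^2\le\sum_i(\gamma_i\,d\xi_i\,dw_i-d\xi_i\,du_i)+O(\omega\delta^2).$$

Substitute $d\xi=dw-ds$. Since $u$ is nondecreasing and $s$ is nonincreasing, $ds_i\,du_i\le0$, and it follows that

$$|dw|^2\le8\sum_i|dw_i|\,(|du_i|+|ds_i|)+O(\omega\delta^2).$$

For $i\in S$ use $|dw_i|\le C\delta$ and A.13. For $i\notin S$ use $|du_i|+|ds_i|\le C\delta$. This proves A.21.

*Decrease of $\Delta$.* Suppose that $\Delta=\delta^2>0$ at some iterate; we may assume $\delta\le1$. By A.19, $\max_i|w_i|\ge3c_1\delta$ there, for a constant $c_1\le1$ that does not depend on $\beta$. Define

$$c_{k+1}=\min\{c_k/3,\ c_k^2/(24C_1)\}.$$

Reduce $\rho$ and $|\theta|$ so that $C_1\omega\le c_m^2/4$. By A.12 and A.16, each later step changes $w$ by at most $C\beta\delta$. Take $\beta$ so small that this is at most $c_m\delta$.

Say that time $j$ has *level* $k$ if there is a set $S$ of $k$ indices with $|w_i^j|\ge3c_k\delta$ for $i\in S$. The present time has level 1.

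Given a time $j$ of level $k$, let $j'$ be the first later time at which $|w_i^{j'}-w_i^j|\ge c_k\delta$ for some $i\in S$. Up to and including $j'$, each $w_i$ with $i\in S$ keeps its sign and has modulus at least $c_k\delta$. By A.20, $j'$ exists and $j'-j\le C\delta^{-e}$.

If some $i\notin S$ has $|w_i|\ge3c_{k+1}\delta$ at time $j$ or $j'$, then that time has level $k+1$. Otherwise A.21, applied to $y^j$ and $y^{j'}$, gives

$$\max_{i\in S}|\Phi(y_i^{j'})-\Phi(y_i^j)|\ge\frac{c_k^2\,\delta}{2C_1},$$

and A.20 gives $\Delta_{j'}\le(1-c)\delta^2$.

The level cannot exceed $m$. So within $C\delta^{-e}$ steps, $\Delta$ falls from $\delta^2$ to at most $(1-c)\delta^2$. Summing a geometric series shows that $\Delta_j\le\varepsilon^2$ after $C\varepsilon^{-e}$ steps. Hence $\Delta_j\le Cj^{-2/e}$. ∎

### Proof of Corollary 4.6

The stated orders are attained by theorems 4.4 and 4.5, since $r\le4\lfloor(r+2)/4\rfloor+1$.

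Conversely, let a family have order $e$, and apply definition 2.4 to problem 3.1 with $\kappa=1$. The set $Y$ is nonempty by (ii), and every $\bar\eta\in Y$ satisfies $\lambda(0,\bar\eta)=\lambda_1(0,\bar\eta)=0$. The point $\bar\eta$ of theorem 3.2 lies in $Y$. Property 2.4(a) supplies the condition on $\kappa$.

If $x^j\ge\theta/2$ for some $j\ge c\theta^{-e_0}$, then 2.4(b) gives $\theta/2\le C\theta^{e_0/e}$. Letting $\theta\to0$ shows that $e\ge e_0$. Theorem 3.2 gives $e_0=3-1/\ell$ for $p=1$, and theorem 3.3 gives $e_0=2-4/r$ for every $p$ and even $r$. For $C^\infty$ kernels let $r\to\infty$. ∎
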